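# A Short Proof of Mean Stability of the Sequential Partial Update LMS Algorithm for Stationary Signals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Sequential Partial Update LMS algorithm (S-LMS) saves computation by adapting only some of the filter coefficients at each iteration. Godavarti and Hero [1] proved that, for wide sense stationary inputs and under the usual independence assumption, S-LMS converges in the mean whenever regular LMS does. Their result rests on a theorem about the spectral radius of a matrix product. We prove that theorem at full strength, including complex data and overlapping update sets, by expanding one quadratic form and summing over a cycle of updates. The proof is a reduced form of the classical energy argument for relaxation methods. It needs no auxiliary theorem, no auxiliary constants and no decomposition of the correlation matrix.

## 1. INTRODUCTION

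Partial updating lowers the cost of an adaptive filter, and a designer who uses it needs to know whether a step size that is safe for LMS remains safe. In [2], Douglas analyzed S-LMS for small step sizes. In [1, Theorem 2], Godavarti and Hero removed that restriction for convergence in the mean, assuming stationary inputs and independent snapshots.

The proof in [1] has four stages:

1. It splits the number 2 into two constants $\alpha,\beta$ that depend on the largest eigenvalue of the correlation matrix.
2. It proves an auxiliary matrix inequality, which bounds the decrease of a quadratic form in one update.
3. It shows that the decrease over a cycle is strict.
4. It applies Stein's criterion for a spectral radius to be less than one.

The theorem can also be reached from three parts of numerical linear algebra.

- **Splittings.** For disjoint update sets, one can rewrite a cycle as a block triangular splitting and argue as in the Ostrowski–Reich theorem [3, 4, 5]. For overlapping sets, this rewriting goes through an enlarged system; see [6].
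- **Paracontractions.** One can conjugate by the square root of the correlation matrix and use the spectral theorem to see that each update shortens every vector that it moves. One then analyzes products of such matrices [7].
- **Subspace correction.** One can telescope the energy over a cycle and compare the corrections with a decomposition of the initial error [8, 9, 10]. This takes more work and also gives convergence rates.

The proof given here keeps two ideas from this literature. The first is the telescoped energy identity; see [8, 9], and [10, eq. (3.13)] for a general recent form. The second is to evaluate such an identity at an eigenvector, as in the textbook proof of the Ostrowski–Reich theorem [5], which is the closest earlier argument. Working directly with the correction vectors turns stages 1 and 2 into a single expansion and stage 3 into one sentence. The eigenvector removes stage 4. No splitting, enlarged system, matrix square root or rate estimate is required.

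The result is the simplest proof of the full theorem that we know. The gain over [1] is substantial. The gain over the shortest classical arguments is modest and consists only in dropping their preparatory steps. We do not claim a new principle, or a simplification of the energy principle itself.

Section 2 describes the algorithm. Section 3 states and proves the theorem. Section 4 works through an example, and Section 5 concludes.

## 2. ALGORITHM DESCRIPTION

Let $X_k\in\mathbb C^N$ be the input vector and $W_k\in\mathbb C^N$ the coefficient vector at time $k\ge 0$. The desired response is modeled as

$$d_k=W_{opt}^HX_k+n_k,$$

where the noise $n_k$ has zero mean and is independent of the input.

Fix sets $S_1,\dots,S_P$ whose union is $\{1,\dots,N\}$. They may overlap, repeat or differ in size. Let $I_i$ be the diagonal matrix with ones at the positions in $S_i$ and zeros elsewhere. The condition on the union says exactly that $\sum_i I_i$ is positive definite.

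At time $k$, S-LMS takes $i=(k \bmod P)+1$ and performs the update

$$W_{k+1}=W_k+\mu e_k^*I_iX_k,\qquad e_k=d_k-W_k^HX_k, \tag{1}$$

with step size $\mu>0$. The coefficient error $V_k=W_k-W_{opt}$ therefore satisfies

$$V_{k+1}=(I-\mu I_iX_kX_k^H)V_k+\mu n_k^*I_iX_k. \tag{2}$$

Regular LMS is the case $P=1$, $I_1=I$. We say that an algorithm converges in the mean if $E[V_k]\to0$ for every initial coefficient vector.

## 3. ANALYSIS: STATIONARY SIGNALS

Let the input be wide sense stationary, with $R=E[X_kX_k^H]$. As in [1], we make the independence assumption, which we use in the form $E[X_kX_k^HV_k]=R\,E[V_k]$. The mean of (2) is then

$$E[V_{k+1}]=(I-\mu I_iR)\,E[V_k]. \tag{3}$$

In particular, LMS converges in the mean exactly when all eigenvalues of $\mu R$ lie in $(0,2)$. For S-LMS, $m$ complete cycles give

$$E[V_{mP}]=\big[(I-\mu I_PR)\cdots(I-\mu I_1R)\big]^m E[V_0]. \tag{4}$$

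The following is Theorem 2 of [1], with $\rho$ denoting the spectral radius. The labeling of the $I_i$ is arbitrary, so the statement covers every order of the factors.

**Theorem 1** *Let $R$ be a Hermitian positive definite $N\times N$ matrix with $\lambda_{max}(R)<2$. Let $I_1,\dots,I_P$ be diagonal matrices with entries in $\{0,1\}$ whose sum is positive definite. Then*

$$\rho\big((I-I_PR)\cdots(I-I_1R)\big)<1.$$

*Hence, for wide sense stationary inputs under the independence assumption, convergence in the mean of LMS implies that of S-LMS with the same step size.*

*Proof:* Let $\mathbf x_0\neq0$ be an eigenvector of the product, with eigenvalue $\lambda$. Apply the factors one at a time:

$$\mathbf x_i=\mathbf x_{i-1}-\mathbf u_i,\qquad \mathbf u_i=I_iR\,\mathbf x_{i-1},\qquad i=1,\dots,P.$$

Each entry of $\mathbf u_i$ is either zero or the corresponding entry of $R\mathbf x_{i-1}$. Thus $\mathbf u_i^HR\,\mathbf x_{i-1}=\mathbf u_i^H\mathbf u_i$, and expanding gives

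$$\mathbf x_i^HR\,\mathbf x_i=\mathbf x_{i-1}^HR\,\mathbf x_{i-1}-2\,\mathbf u_i^H\mathbf u_i+\mathbf u_i^HR\,\mathbf u_i .$$

Summing over $i$ and using $\mathbf x_P=\lambda\mathbf x_0$, we obtain

$$(1-|\lambda|^2)\;\mathbf x_0^HR\,\mathbf x_0=\sum_{i=1}^P\mathbf u_i^H(2I-R)\,\mathbf u_i . \tag{5}$$

Some $\mathbf u_i$ is nonzero: otherwise every $\mathbf x_i$ equals $\mathbf x_0$, so $(\sum_iI_i)R\,\mathbf x_0=\sum_i\mathbf u_i=0$, although $\sum_iI_i$ and $R$ are invertible. Since $R$ and $2I-R$ are positive definite, (5) gives $|\lambda|<1$.

For the last assertion, apply this to $\mu R$. By (4), $E[V_{mP}]\to0$, and (3) extends this to the times within each cycle. $\square$

The bound on $\lambda_{max}(R)$ enters (5) only through vectors $\mathbf u_i$ supported on $S_i$. For positive definite $R$, the same proof therefore gives convergence of (3) under the weaker condition

$$0<\mu<\frac{2}{\max_i\lambda_{max}(I_iRI_i)}. \tag{6}$$

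This is the familiar local condition of subspace correction theory [8, 9].

## 4. EXAMPLE

A 2-tap filter illustrates (5) and shows why the error is weighted by $R$. Take $\mu=1$, $S_1=\{1\}$, $S_2=\{2\}$ and

$$R=\begin{bmatrix}1&r\\ r&1\end{bmatrix},\qquad 0<r<1.$$

The eigenvalues $1\pm r$ of $R$ lie in $(0,2)$, and

$$(I-I_2R)(I-I_1R)=\begin{bmatrix}0&-r\\0&r^2\end{bmatrix}.$$

This product has Euclidean operator norm $r\sqrt{1+r^2}$, which is about $1.21$ at $r=0.9$. A cycle of S-LMS can thus lengthen the mean error vector, although every LMS step shortens it.

Now take the eigenvector $\mathbf x_0=[-1\;\;r]^T$, for which $\lambda=r^2$. Then

$$\mathbf x_0^HR\,\mathbf x_0=1-r^2,\qquad \mathbf u_1=(1-r^2)[-1\;\;0]^T,\qquad \mathbf u_2=(1-r^2)[0\;\;r]^T.$$

Identity (5) reads

$$(1-r^4)(1-r^2)=(1-r^2)^2+r^2(1-r^2)^2.$$

The two terms on the right are the amounts of weighted error removed by the two updates.

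## 5. CONCLUSION

The main theorem of [1] follows from the single identity (5). The two halves of the LMS stability condition, positivity of $R$ and of $2I-R$, appear on its two sides, and overlapping update sets need no separate treatment.

As in [1], the consequence for adaptive filters concerns convergence in the mean under the independence assumption. The telescoping uses the same $R$ at every update, so it does not cover cyclo-stationary inputs, which [1] treats separately.
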